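\documentclass[]{article}
\usepackage{times,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newcommand{\E}{\text{E}}
\newcommand{\Var}{\text{Var}}
\newcommand{\T}{\text{T}}
\newcommand{\tr}{\text{tr}}

\title{On the Variance of Random Projections for Even $l_p$ Distances:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For even $p$, the $l_p$ distances between the rows of a large data matrix can be estimated from random projections of powers of the data. Li (2008) gave two such estimators. The basic strategy uses one projection matrix, and the alternative strategy uses $p-1$ independent ones. His main result is that they are unbiased, with explicit variances. We prove this result from one orthogonal expansion, which covers both strategies, every even $p$, and both normal and sub-Gaussian projections.

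Li also asserted that, for $p=4$, the basic strategy never has the larger variance on non-negative data. That assertion is false, and we give an explicit counterexample. The same expansion yields the correct statement: on non-negative data, the variance of the basic strategy is at most \emph{twice} that of the alternative strategy. The factor 2 is optimal for every even $p\geq4$.
\end{abstract}

\section{Introduction}

This paper concerns the estimation of $d_{(p)}=\sum_{i=1}^D|x_i-y_i|^p$, where $x$ and $y$ are two rows of a data matrix $\mathbf{A}\in\mathbb{R}^{n\times D}$ and $p\geq4$ is even.

Stable random projections \cite{Indyk} handle $0<p\leq2$. For even $p$, Li \cite{Li} expanded $(x_i-y_i)^p$ binomially, computed the two pure powers exactly, and estimated the $p-1$ mixed terms by random projections. His main result gives the means and variances of the resulting estimators \cite[Lemmas 1, 2, 5, 6]{Li}. The proof evaluates fourth-order moments one by one: six for $p=4$, fifteen for $p=6$, and six more for sub-Gaussian projections. The later paper of Li, Mahoney and She \cite{LMS} also expands term by term. We prove all four lemmas, in greater generality, by the single argument of Appendix \ref{app_var}.

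The comparison of the two strategies in \cite[Lemma 3]{Li}, which is also announced in the abstract of that paper, cannot be proved as stated because it is false. Li, Mahoney and She \cite[Section 3.5]{LMS} already remarked that one matrix is not always better, and they stated a sufficient condition with the proof omitted. We give a counterexample, prove their condition, and show that its constant is optimal. We then prove a sharp comparison for all non-negative data, which we have not found in the literature. The separate estimator based on margins \cite[Lemma 4]{Li} is not treated here.

\subsection{The Methodology}

We recombine the mixed terms \emph{before} taking any expectation. Each column $r$ of the projection matrix then contributes one quadratic form $r^\T\mathbf{M}r$, where
\[
M_{il}=(x_i-y_l)^p-x_i^p-y_l^p .
\]
After centering, this form is a sum of uncorrelated terms, so its variance is a sum of squares. Multiplying out the squares gives the variance formulas, and bounding them one at a time gives the factor 2. The argument needs neither normality nor a product-moment formula such as that of Isserlis \cite{Isserlis}.

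The variance of a random quadratic form is classical, and we claim no novelty for it. It underlies the trace estimators of Girard \cite{Girard} and Hutchinson \cite{Hutchinson} and the sketch of Alon, Matias and Szegedy \cite{AMS}. See \cite[Theorem 8.1]{EKN} for a recent account, and \cite[Lemma C.8]{MM} for a general fourth moment. The simplification here is the reduction of the whole analysis to this one identity, whose short proof we include.

\subsection{Paper Organization}

Section \ref{sec_4} states the results for normal projections and $p=4$, and gives the counterexample. Section \ref{sec_p} covers every even $p$ and sub-Gaussian projections. The proofs of the lemmas are in the appendices.

\section{Normal Random Projections for $p=4$}\label{sec_4}

Throughout, $x^m$ denotes the entrywise power of $x$, and
\[
S_{a,b}=\sum_{i=1}^D x_i^ay_i^b \qquad (0^0=1).
\]
The margins $S_{4,0}$ and $S_{0,4}$ are assumed known.

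\subsection{The Basic Projection Strategy}

Let $\mathbf{R}\in\mathbb{R}^{D\times k}$ have i.i.d.\ $N(0,1)$ entries. Put $u_m=\mathbf{R}^\T x^m$ and $v_m=\mathbf{R}^\T y^m$. The estimator is
\begin{equation}\label{eqn_est4}
\hat d_{(4)}=S_{4,0}+S_{0,4}+\frac1k\left(-4u_1^\T v_3+6u_2^\T v_2-4u_3^\T v_1\right).
\end{equation}

\begin{lemma}[{\cite[Lemma 1]{Li}}]\label{lem_basic}
For all $x,y\in\mathbb{R}^D$, we have $\E(\hat d_{(4)})=d_{(4)}$ and $\Var(\hat d_{(4)})=W_4+\Delta_4$, where
\begin{align*}
kW_4={}&36\left(S_{4,0}S_{0,4}+S_{2,2}^2\right)+16\left(S_{6,0}S_{0,2}+S_{3,1}^2\right)+16\left(S_{2,0}S_{0,6}+S_{1,3}^2\right),\\
k\Delta_4={}&-48\left(S_{5,0}S_{0,3}+S_{2,1}S_{3,2}\right)-48\left(S_{3,0}S_{0,5}+S_{1,2}S_{2,3}\right)\\
&+32\left(S_{4,0}S_{0,4}+S_{1,1}S_{3,3}\right).
\end{align*}
\end{lemma}
\textbf{Proof:} Appendix \ref{app_var}. $\Box$

\subsection{The Alternative Projection Strategy}

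Take three independent copies of $\mathbf{R}$, and compute the pair $u_m$, $v_{4-m}$ from the $m$th copy. Formula (\ref{eqn_est4}) then defines a second estimator, $\hat d_{(4),a}$.

\begin{lemma}[{\cite[Lemma 2]{Li}}]\label{lem_alt}
For all $x,y\in\mathbb{R}^D$, we have $\E(\hat d_{(4),a})=d_{(4)}$ and $\Var(\hat d_{(4),a})=W_4$.
\end{lemma}
\textbf{Proof:} Appendix \ref{app_var}. $\Box$

\subsection{Comparing the Strategies on Non-negative Data}

Lemma 3 of \cite{Li} asserts that $\Delta_4\leq0$ for all non-negative $x$ and $y$. For such data, follow \cite{Li} in putting $z_i=\sqrt{x_iy_i}$, and write $Z_q=\sum_i z_i^q$. When $x=y$, Lemma \ref{lem_basic} gives
\[
k\Delta_4=32\left(Z_4^2+Z_2Z_6-6Z_3Z_5\right).
\]
Take $x=y=(10,1,\ldots,1)$, with 1000 entries equal to 1. Then
\[
(Z_2,Z_3,Z_4,Z_5,Z_6)=(1100,\ 2000,\ 11000,\ 101000,\ 1001000),
\]
and therefore
\[
k\Delta_4=32\,(121+1101.1-1212)\times10^6>0 .
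\]
By continuity, nearby positive vectors with $x\neq y$ are counterexamples too. The faulty step in \cite[Appendix B]{Li} is the inequality $Z_2Z_6\leq2Z_3Z_5$, which these data violate.

The conclusion does hold under an extra hypothesis. Condition (\ref{eqn_cond}) below is the one stated in \cite[Lemma 4]{LMS}.

\begin{lemma}\label{lem_cond}
Let $x$ and $y$ be non-negative. Then $k\Delta_4\leq32\,(Z_2Z_6-5Z_3Z_5)$, so $\Delta_4\leq0$ whenever
\begin{equation}\label{eqn_cond}
Z_2Z_6\leq5Z_3Z_5 .
\end{equation}
This condition holds if at most $676$ coordinates have $x_iy_i>0$. If $5$ is replaced by any larger constant, the condition is no longer sufficient.
\end{lemma}
\textbf{Proof:} Appendix \ref{app_cond}. $\Box$

\section{Sub-Gaussian Random Projections for Every Even $p$}\label{sec_p}

Now let $p\geq4$ be even, and let the entries of $\mathbf{R}$ be i.i.d.\ with
\[
\E(r_{ij})=0,\qquad \E(r_{ij}^2)=1,\qquad \E(r_{ij}^4)=s<\infty .
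\]
Necessarily $s\geq1$. This includes the sub-Gaussian projections of \cite{Li}, and normal projections have $s=3$. With $u_m$ and $v_m$ as before, define
\[
\hat d_{(p)}=S_{p,0}+S_{0,p}+\frac1k\sum_{m=1}^{p-1}c_m\,u_m^\T v_{p-m},\qquad c_m=(-1)^m\binom pm .
\]
The estimator $\hat d_{(p),a}$ has the same form, but each of its $p-1$ inner products uses its own independent copy of $\mathbf{R}$.

\begin{lemma}\label{lem_general}
For all $x,y\in\mathbb{R}^D$, both estimators have mean $d_{(p)}$, and
\[
\Var(\hat d_{(p)})=\frac1k\sum_{m,n=1}^{p-1}c_mc_nV_{mn},\qquad
\Var(\hat d_{(p),a})=\frac1k\sum_{m=1}^{p-1}c_m^2V_{mm},
\]
where
\begin{equation}\label{eqn_V}
V_{mn}=S_{m+n,0}\,S_{0,2p-m-n}+S_{m,p-n}\,S_{n,p-m}+(s-3)\,S_{m+n,2p-m-n}.
\end{equation}
\end{lemma}
\textbf{Proof:} Appendix \ref{app_var}. $\Box$

\medskip
Write $\Delta_p=\Var(\hat d_{(p)})-\Var(\hat d_{(p),a})$. For $p=4$, we have $c=(-4,6,-4)$, so
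\begin{equation}\label{eqn_p4}
\begin{aligned}
k\Var(\hat d_{(4),a})&=36V_{22}+16V_{33}+16V_{11},\\
k\Delta_4&=-48V_{23}-48V_{12}+32V_{13}.
\end{aligned}
\end{equation}
With $s=3$ these are the formulas of Lemmas \ref{lem_basic} and \ref{lem_alt}. With general $s$, their sum is \cite[Lemma 6]{Li}. For $p=6$, we have $c=(-6,15,-20,15,-6)$, so
\begin{align*}
k\Var(\hat d_{(6),a})={}&400V_{33}+225(V_{22}+V_{44})+36(V_{11}+V_{55}),\\
k\Delta_6={}&-600(V_{23}+V_{34})+240(V_{13}+V_{35})+450V_{24}\\
&-180(V_{12}+V_{14}+V_{25}+V_{45})+72V_{15}.
\end{align*}
With $s=3$, their sum is \cite[Lemma 5]{Li}.

The next lemma is the corrected form of the comparison.

\begin{lemma}\label{lem_two}
If $x$ and $y$ are non-negative, then
\[
\Var(\hat d_{(p)})\leq2\,\Var(\hat d_{(p),a}).
\]
For each even $p\geq4$ and each $s\geq1$, no constant smaller than $2$ is valid in all dimensions $D$.
\end{lemma}
\textbf{Proof:} Appendix \ref{app_two}. $\Box$

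\medskip
In particular, the conjecture in \cite[Section 3]{Li} that $\Delta_6\leq0$ on non-negative data is also false.

\section{Conclusions}

The means and variances of both estimators follow, for every even $p$, from one orthogonal expansion. On non-negative data, sharing a projection matrix can increase the variance, but by a factor of at most 2, whatever the value of $p$. For such data, one matrix with $2k$ columns is therefore always at least as accurate as $p-1$ independent matrices with $k$ columns each.

\appendix

\section{Proof of Lemmas \ref{lem_basic}, \ref{lem_alt} and \ref{lem_general}}\label{app_var}

By (\ref{eqn_p4}), it is enough to prove Lemma \ref{lem_general}. Let $r=(r_1,\ldots,r_D)^\T$ be a column of $\mathbf{R}$. For any real $D\times D$ matrix $\mathbf{M}$,
\[
r^\T\mathbf{M}r-\tr\,\mathbf{M}=\sum_iM_{ii}(r_i^2-1)+\sum_{i<l}(M_{il}+M_{li})\,r_ir_l .
\]
The variables $r_i^2-1$ and $r_ir_l$ $(i<l)$ have mean zero, and variances $s-1$ and $1$ respectively. They are uncorrelated, because the product of two different ones contains a factor $r_h$ or $r_h^2-1$ that has mean zero and is independent of the remaining factors. Hence $\E(r^\T\mathbf{M}r)=\tr\,\mathbf{M}$, and
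\begin{align}
\Var(r^\T\mathbf{M}r)&=(s-1)\sum_iM_{ii}^2+\sum_{i<l}(M_{il}+M_{li})^2\label{eqn_sos}\\
&=\sum_{i,l}M_{il}^2+\sum_{i,l}M_{il}M_{li}+(s-3)\sum_iM_{ii}^2 .\label{eqn_expanded}
\end{align}

Now put $M^{(m)}_{il}=c_mx_i^my_l^{p-m}$ and $\mathbf{M}=\sum_{m=1}^{p-1}\mathbf{M}^{(m)}$. The column $r$ contributes $r^\T\mathbf{M}^{(m)}r$ to $c_mu_m^\T v_{p-m}$. Thus $\hat d_{(p)}-S_{p,0}-S_{0,p}$ is the average of $k$ independent copies of $r^\T\mathbf{M}r$. By the binomial theorem, $\tr\,\mathbf{M}=d_{(p)}-S_{p,0}-S_{0,p}$, which proves unbiasedness.

In the three sums of (\ref{eqn_expanded}), the pair $(m,n)$ contributes $c_mc_n$ times, respectively,
\[
\sum_{i,l}x_i^{m+n}\,y_l^{2p-m-n},\qquad
\sum_{i,l}\left(x_i^my_i^{p-n}\right)\left(x_l^ny_l^{p-m}\right),\qquad
\sum_ix_i^{m+n}y_i^{2p-m-n}.
\]
The double sums factor, and these are the three terms of (\ref{eqn_V}). This gives $\Var(\hat d_{(p)})$.

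In the alternative strategy, each $\mathbf{M}^{(m)}$ has its own independent columns. The mean is unchanged, and the variances add:
\[
k\Var(\hat d_{(p),a})=\sum_m\Var(r^\T\mathbf{M}^{(m)}r)=\sum_mc_m^2V_{mm}.\qquad\Box
\]

\section{Proof of Lemma \ref{lem_cond}}\label{app_cond}

Let $P=(S_{3,0}S_{5,0}S_{0,3}S_{0,5})^{1/2}$. By Cauchy--Schwarz,
\[
S_{4,0}S_{0,4}\leq P,\qquad Z_3Z_5\leq P,\qquad Z_3^2\leq S_{2,1}S_{1,2},\qquad Z_5^2\leq S_{3,2}S_{2,3}.
\]
The inequality $a+b\geq2\sqrt{ab}$ then gives
\[
S_{5,0}S_{0,3}+S_{3,0}S_{0,5}\geq2P,\qquad S_{2,1}S_{3,2}+S_{1,2}S_{2,3}\geq2Z_3Z_5 .
\]
Since $S_{1,1}S_{3,3}=Z_2Z_6$, Lemma \ref{lem_basic} yields
\[
k\Delta_4\leq-64P-96Z_3Z_5+32Z_2Z_6\leq32\,(Z_2Z_6-5Z_3Z_5).
\]

Suppose that at most 676 of the $z_i$ are positive. If none is, (\ref{eqn_cond}) is trivial. Otherwise, scale so that $\max_iz_i=1$, which gives $Z_6\leq Z_5$. On $[0,1]$, the function $z^2-5z^3$ has maximum $4/675$, attained at $z=2/15$, and it equals $-4$ at $z=1$. Hence $Z_2-5Z_3\leq-4+675\cdot\frac4{675}=0$, and (\ref{eqn_cond}) follows.

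For optimality, fix $t>0$ and take
\begin{equation}\label{eqn_family}
x=y=\left(1,\sqrt{t/N},\ldots,\sqrt{t/N}\right)\in\mathbb{R}^{N+1}.
\end{equation}
Then $Z_2=1+t$, while $Z_q\to1$ as $N\to\infty$ for every $q\geq3$. Thus $Z_2Z_6/(Z_3Z_5)\to1+t$ and $k\Delta_4\to32(t-4)$. Given $C>5$, choose $4<t<C-1$. For large $N$, we have both $Z_2Z_6<CZ_3Z_5$ and $\Delta_4>0$. $\Box$

\section{Proof of Lemma \ref{lem_two}}\label{app_two}

Keep the notation of Appendix \ref{app_var}. We first show that, for all $i$ and $l$,
\begin{equation}\label{eqn_entry}
M_{il}^2\leq\sum_m\left(M^{(m)}_{il}\right)^2 .
\end{equation}
Both sides vanish if $x_iy_l=0$. Otherwise $M_{il}=\sum_{m=1}^{p-1}(-1)^mw_m$, where $w_m=\binom pmx_i^my_l^{p-m}>0$. The ratio $w_{m+1}/w_m=\frac{p-m}{m+1}\cdot\frac{x_i}{y_l}$ decreases with $m$, so the sequence rises to a largest term $w_q$ and then falls. Write
\[
(-1)^qM_{il}=w_q-(w_{q-1}-w_{q-2}+\cdots)-(w_{q+1}-w_{q+2}+\cdots).
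\]
Each bracket is a possibly empty alternating sum of non-increasing terms, so it lies in $[0,w_q]$. Therefore $|M_{il}|\leq w_q=|M^{(q)}_{il}|$, which proves (\ref{eqn_entry}).

For each $m$, the product $M^{(m)}_{il}M^{(m)}_{li}$ is non-negative. So (\ref{eqn_entry}) gives
\[
(M_{il}+M_{li})^2\leq2\left(M_{il}^2+M_{li}^2\right)\leq2\sum_m\left(M^{(m)}_{il}+M^{(m)}_{li}\right)^2 .
\]
Insert this into (\ref{eqn_sos}), and use (\ref{eqn_entry}) and $s\geq1$ for the diagonal terms. We obtain
\[
\Var(r^\T\mathbf{M}r)\leq2\sum_m\Var(r^\T\mathbf{M}^{(m)}r).
\]
Dividing by $k$ proves the inequality.

For optimality, use the data (\ref{eqn_family}). Then (\ref{eqn_V}) reads
\[
V_{mn}=Z_{m+n}Z_{2p-m-n}+Z_{p+m-n}Z_{p-m+n}+(s-3)Z_{2p}.
\]
If $m,n\in\{1,p-1\}$, exactly one subscript on the right equals 2 and the others are larger, so $V_{mn}\to s-1+t$ as $N\to\infty$. For every other pair, all the subscripts exceed 2, so $V_{mn}\to s-1$. Since $\sum_mc_m=-2$ and $c_1=c_{p-1}=-p$,
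\[
\frac{\Var(\hat d_{(p)})}{\Var(\hat d_{(p),a})}\longrightarrow\frac{4(s-1)+4p^2t}{(s-1)\sum_mc_m^2+2p^2t}.
\]
The right side tends to 2 as $t\to\infty$. $\Box$

\end{document}
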